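\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Analysis for Recalibration in Classification:\\ More Bins than Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recalibration should make a trained classifier calibrated without making it less accurate. Existing PAC-Bayes analyses bound the generalization of a recalibrated model, but they do not say how much data this task requires. We determine the sample size that is necessary and sufficient to reach calibration error $\delta$ while increasing a proper loss by at most $\eps$. The answer is tight up to constants in $\delta$, $\eps$, and the confidence level, for every fixed number of classes. It covers the Brier score and the cross entropy, and it assumes nothing about the data distribution. When $\eps\ll\delta^2$, recalibration is polynomially cheaper than estimating the label frequencies in the bins, and an optimal algorithm may use far more bins than samples. For two classes and fixed $\delta$, the optimal increase in loss with $n$ samples is of order $n^{-3}$. The algorithm rests on a second-order PAC-Bayes analysis and returns a posterior over recalibration maps. We show that no algorithm returning a single map attains this rate.
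\end{abstract}

\section{Introduction}
A probabilistic classifier is \emph{calibrated} if the labels that follow each of its predictions have the predicted frequencies. Accurate models often lack this property \citep{guo}. The usual remedy is \emph{recalibration}, in which the outputs of the model are passed through a map fitted on held-out data \citep{zadrozny,kumar}. A small calibration error alone is easy to obtain, since predicting the overall class frequencies achieves it. The real task is to obtain it while keeping the predictive quality of the model.

\citet{fujisawa} studied recalibration through the \emph{probably approximately correct} (PAC) Bayes theory. They bounded the calibration error of a posterior over recalibration maps, and proposed minimizing a regularized Brier score, with an optional classification loss to protect accuracy. Their bounds on the true calibration error assume a Lipschitz calibration curve. With $B$ bins and $n$ samples they contain a term of order $\sqrt{B/n}$, and $B$ grows rapidly with the number $K$ of classes. This leaves a basic question open: \emph{how many samples does any method need to guarantee calibration error $\delta$ and an increase in risk of at most $\eps$?}

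There is a natural guess. Rounding the outputs at a cost of $\eps$ in risk takes $B\asymp\eps^{-(K-1)/2}$ bins, and estimating the label frequencies in these bins takes $B/\delta^2$ samples. For $K=2$ and $\eps=\delta^2$ this gives $\delta^{-3}$, which is also the optimal rate found by \citet{hu} for online recalibration.

Our main contribution is the complete answer for fixed $K$ (Theorem~\ref{thm:main}). The guess is correct for $\eps\ge\delta^2$ and polynomially too large for $\eps\ll\delta^2$. The reason is that miscalibration can pay for its own removal. If the binned model passes a calibration test, nothing has to be estimated. If it fails, a small correction lowers the risk, even when most bins are empty. This gain pays for coarser bins, and the argument can be repeated.

Two difficulties must be overcome: (i) calibration has to be certified when $B\gg n$, where bounds of order $\sqrt{B/n}$ are vacuous, and (ii) the gain in risk has to be certified although it can be far below $1/n$. We handle both with one statistic, which also yields a new PAC-Bayes bound (Theorem~\ref{thm:pb}). We further determine how much unlabeled data can help (Theorem~\ref{thm:known}) and the cost of recalibration with no increase in risk under smoothness (Corollary~\ref{cor:holder}). Finally, we separate posteriors from single maps (Theorem~\ref{thm:single}). Related work is discussed in Section~\ref{sec:related}, and all proofs are in the appendices.

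\section{Preliminaries}
\subsection{Notations and Problem Setting}
Let $K\ge2$, $d=K-1$, and let $\Delta\subset\mathbb{R}^K$ be the probability simplex. We write $|\cdot|$ for the Euclidean norm and $\be_y$ for the one-hot vector of $y\in[K]$. The trained classifier is fixed. We denote its output on a random input by $F\in\Delta$ and the label by $Y$. The distribution $\cD$ of $(F,Y)$ is unknown and arbitrary. The recalibration dataset consists of $n$ i.i.d.\ draws from $\cD$.

For a loss $\ell:\Delta\times[K]\to[0,\infty]$, put $\ell(q)=(\ell(q,y))_{y\in[K]}$. With the convention $0\cdot\infty=0$, define
\[
H(p)=\ip{p}{\ell(p)},\qquad D(p,q)=\ip{p}{\ell(q)}-H(p).
\]
\begin{assumption}\label{asm}
Each $\ell(\cdot,y)$ is lower semicontinuous, and $H$ is finite and continuous. There are $\mu,M>0$ such that $D(p,q)\ge\mu|p-q|^2$ for all $p,q\in\Delta$, and $D(p,q)\le M\sum_y(p_y-q_y)^2/q_y$ whenever $q$ has positive entries.
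\end{assumption}
We make this assumption throughout. It holds for the Brier score $|\be_y-q|^2$, for the unbounded cross entropy $-\log q_y$, and for their sum. Unless stated otherwise, constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $K$, $\mu$, and $M$.

\subsection{Calibration Error and Risk under Recalibration}
A recalibration map is a Borel function $\eta:\Delta\to\Delta$. Its calibration error and risk are
\[
\CE(\eta)=\E\big\|\E[\be_Y\mid\eta(F)]-\eta(F)\big\|_1,\qquad R(\eta)=\E\,\ell(\eta(F),Y).
\]
This is the unbinned, all-class error called $\CE_K$ by \citet{fujisawa}. Recalibrating only the top-label confidence is the case $K=2$, where the label records whether the predicted class is correct.

As in PAC-Bayes theory, an algorithm returns a \emph{posterior} $\rho$, that is, a distribution over a jointly measurable family of maps. We set $\CE(\rho)=\E_{\eta\sim\rho}\CE(\eta)$ and $R(\rho)=\E_{\eta\sim\rho}R(\eta)$. The \textbf{sample complexity of recalibration}, $n^*(\delta,\eps,\beta)$, is the least $n$ for which some possibly randomized algorithm satisfies
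\begin{equation}\label{eq:goal}
\CE(\rho)\le\delta\qquad\text{and}\qquad R(\rho)\le R(\id)+\eps
\end{equation}
with probability at least $1-\beta$, for every $\cD$. Here $\id$ is the identity map.

\section{Minimax Analysis of Recalibration}
\subsection{Sample Complexity without Distributional Assumptions}
Put $B_\eps=\eps^{-(K-1)/2}$ and $\xi=\log(1/\beta)$. The following is our main result.

\begin{theorem}\label{thm:main}
There is $\delta_0>0$ such that, for all $\delta\in(0,\delta_0]$, $\eps\in(0,1]$, and $\beta\in(0,1/100]$, we have $n^*(\delta,\eps,\beta)\asymp\Phi(\delta,\eps,\beta)$. Here $\Phi=(B_\eps+\xi)/\delta^2$ if $\eps\ge\delta^2$, and otherwise
\begin{equation}\label{eq:rate}
\Phi=\underbrace{\frac1{\delta^{K+1}}}_{\text{estimation}}
+\underbrace{\frac{\xi+\sqrt{B_\eps\xi}}{\delta^2}+\frac{B_\eps^{2/3}\xi^{1/3}}{\delta^{4/3}}}_{\text{testing}}
+\underbrace{\frac{B_\eps\,\eps}{\delta^4}+\frac{B_\eps\sqrt\eps}{\delta^2}}_{\text{risk reduction}}.
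\end{equation}
\end{theorem}

The upper bound is proved in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:lower}. The first term of Eq.~\eqref{eq:rate} is the cost of estimating label frequencies in bins of width $\delta$. The testing terms are the cost of detecting miscalibration on $B_\eps$ bins. The last two terms are the cost of turning that miscalibration into a risk reduction of size $\eps$. Table~\ref{tab} shows what remains after dominated terms are removed.

\begin{table}[ht]
\centering
\caption{Theorem~\ref{thm:main} at a fixed confidence level.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Classes & Order of $n^*$ for $\eps\le\delta^2$ & Optimal $\eps$ for fixed $\delta$\\
\midrule
$K=2$ & $\delta^{-3}+\eps^{-1/4}\delta^{-2}+\eps^{-1/3}\delta^{-4/3}$ & $n^{-3}$\\
$K=3$ & $\delta^{-4}+\eps^{-2/3}\delta^{-4/3}$ & $n^{-3/2}$\\
$K\ge4$ & $\eps^{-(K-3)/2}\delta^{-4}+\eps^{-(K-2)/2}\delta^{-2}$ & $n^{-2/(K-2)}$\\
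\bottomrule
\end{tabular}
\end{table}

For fixed $\delta$ and $\beta$, we have $n^*=o(B_\eps)$ as $\eps\to0$, for every $K$. On the other hand, the exponent of $1/\eps$ grows linearly in $K$. The curse of dimensionality that \citet{fujisawa} observed for binned estimators therefore affects every method of risk-preserving recalibration.

\medskip\noindent\textbf{Comparison with existing work:}
The closest sharp result is that of \citet{hu}. For two classes, they show that $\Theta(\delta^{-3})$ rounds are necessary and sufficient for calibration error $\delta$ and excess squared loss $\delta^2$. Their setting is online and adversarial, so neither result implies the other. In the statistical setting, Table~\ref{tab} shows that the same $\delta^{-3}$ samples give excess loss of order $\delta^4$, and no smaller order. The usual analysis of histogram binning bounds the excess Brier score by $B^{-2/d}+B/n$, which is at best $n^{-2/(K+1)}$. For two classes this is $n^{-2/3}$, compared with our $n^{-4/3}$ at the same calibration error $n^{-1/3}$.

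\subsection{Sample Complexity with Unlabeled Data}
\citet{fujisawa} build a data-dependent prior from the outputs of the model, which requires no labels. The next result gives the largest possible benefit of such information.

\begin{theorem}\label{thm:known}
Suppose that the algorithm is also given the distribution of $F$. Then Theorem~\ref{thm:main} holds with the terms $B_\eps^{2/3}\xi^{1/3}\delta^{-4/3}$ and $B_\eps\sqrt\eps\,\delta^{-2}$ deleted from Eq.~\eqref{eq:rate}.
\end{theorem}
For fixed $\delta$ and $\beta$, the optimal $\eps$ becomes $n^{-4/(K-1)}$ for $K\le5$ and $n^{-2/(K-3)}$ for $K\ge5$.

\subsection{Recalibration under Smoothness}
If the calibration curve is H\"older continuous, the risk need not increase at all.

\begin{corollary}\label{cor:holder}
Fix $s\in(0,1]$ and $L>0$, and allow constants to depend on them. Consider the distributions with $\E[\be_Y\mid F]=F+g(F)$ for some $g:\Delta\to\mathbb{R}^K$ satisfying $|g(f)-g(f')|\le L|f-f'|^s$. For sufficiently small $\delta$ and $\beta\le1/100$, the sample complexity of Eq.~\eqref{eq:goal} with $\eps=0$ over this class is of order $\Phi(\delta,\delta^{2/s},\beta)$.
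\end{corollary}
In the Lipschitz case, the optimal calibration error is thus $n^{-1/(K+1)}$. For two classes it remains $n^{-1/3}$ for every $s\in[1/2,1]$. For $s<1$ this is faster than the rate $n^{-s/(2s+1)}$ of nonparametric regression \citep{tsybakov}.

\subsection{Posteriors versus Single Maps}
In practice a posterior is often replaced by one map, for example by averaging its parameters. This has a polynomial cost.

\begin{theorem}\label{thm:single}
Let $K=2$, let $\ell$ be the Brier score, and fix $\delta\le\delta_0$ and $\beta=1/100$. An algorithm that always returns a single map needs $n=\Omega(\eps^{-2/5})$ samples to guarantee Eq.~\eqref{eq:goal} for every $\cD$, whereas $n^*=\Theta(\eps^{-1/3})$.
\end{theorem}
The last three results are proved in Appendix~\ref{app:ext}.

\section{PAC-Bayes Bound and Optimal Recalibration}\label{sec:alg}
\subsection{A Second-Order PAC-Bayes Bound}
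Let $S$ and $S'$ be independent samples from $\cD$ whose sizes are independent $\Poi(m)$ variables. Consider a map $Q$ with at most $B$ values $v_j$. We call its level sets \emph{bins} and write $j(F)$ for the bin of $F$. Let $N_j$ be the number of points of $S$ in bin $j$, and let $\hat p_j$ be the mean of their one-hot labels. Set $\hat p_j=v_j$ if $N_j=0$. Our statistic is
\[
T(Q)=\sum_{(F,Y)\in S'}\ip{\hat p_{j(F)}-Q(F)}{\be_Y-Q(F)}.
\]
It measures how well the residuals in $S$ predict those in $S'$, and it has mean zero if $Q$ is calibrated.

\begin{theorem}\label{thm:pb}
There are universal constants $t_0,C_0>0$ with the following property. Let $\pi$ be a prior over maps with at most $B$ values, independent of $(S,S')$, and let $t\in(0,t_0]$. With probability at least $1-\beta$, all posteriors $\rho$ satisfy
\[
\CE(\rho)^2\le\frac{2K(m+B)}{m^2}\left(\E_\rho T+C_0\,t\min\{m,B\}+\frac{\KL(\rho\|\pi)+\log\frac1\beta}{t}\right).
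\]
\end{theorem}
For bounded KL divergence and $B\le m$, the choice $t\asymp B^{-1/2}$ makes the complexity term contribute $B^{1/4}/\sqrt m$ to the bound on $\CE(\rho)$, in place of $\sqrt{B/m}$. With $t\asymp m^{-1/2}$, this contribution vanishes as long as $B=o(m^{3/2})$. Unlike the bounds of \citet{fujisawa}, this one is a one-sided certificate and does not estimate the calibration error.

\subsection{Proposed Recalibration Algorithm}
The algorithm has two ingredients. The first is a prior over binning maps that costs little risk under every distribution.

\begin{lemma}\label{lem:prior}
There is a constant $C_Q$ such that, for every $t\in(0,1]$, some finitely supported prior $\pi$ satisfies
\[
\E_{Q\sim\pi}\,\ell(Q(f),y)\le\ell(f,y)+t\qquad\text{for all }f\in\Delta,\ y\in[K].
\]
Each map in its support has at most $C_Qt^{-d/2}$ values, all with positive entries.
\end{lemma}

The second is a regularized correction. For $\Lambda\ge0$, let $Q^\Lambda$ be the map whose value on bin $j$ is
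\begin{equation}\label{eq:prox}
q_j=\operatorname*{argmin}_{q\in\Delta}\ \Lambda|q-\hat p_j|^2+D(q,v_j).
\end{equation}
This minimizes the empirical Brier score of the bin with a penalty for leaving $v_j$. Empty bins are unchanged. We write $\pi^\Lambda$ for the law of $Q^\Lambda$ when $Q\sim\pi$.

Algorithm~\ref{alg} uses these ingredients at several scales. Set $m=n/4$ and $\eps_k=2^k\eps$, and let $\pi_k$ be the prior of Lemma~\ref{lem:prior} for $t=\eps_k$. Define
\[
B_k=C_Q\eps_k^{-d/2},\quad V_k=\min\{m,B_k\},\quad a_k=\frac{m^2\delta^2}{8K(m+B_k)},\quad J=\min\{k\ge0:\eps_k\ge c_*\delta^2\}.
\]
The constants $c_*$ and $C_2$ are specified in Appendix~\ref{app:upper}.

\begin{algorithm}[ht]
\caption{Multiscale PAC-Bayes recalibration}\label{alg}
\begin{algorithmic}[1]
\STATE Take disjoint samples $S,S'$ with independent $\Poi(m)$ sizes. If the data run out, return $\id$.
\STATE Compute $T_k=\E_{\pi_k}T$ for $k<J$. Let $\hat k$ be the first $k<J$ with $T_k\le a_k$, or $J$ if there is none.
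\STATE If $\hat k<J$, set $\rho_0=\pi_{\hat k}$. Otherwise set $\rho_0=\pi_J^\Lambda$, with the least $\Lambda\ge0$ such that
\[
\frac1m\,\E_{\pi_J}\sum_jN_j|q_j-\hat p_j|^2\le\frac{\delta^2}{16K}.
\]
\STATE If $\hat k=0$, return $\rho_0$.
\STATE Otherwise put $k=\hat k-1$ and return $(1-\tau)\rho_0+\tau\pi_k^{\Lambda_k}$, where
\[
\Lambda_k=\frac{\mu T_k}{2C_2(T_k+V_k)},\qquad\gamma=\frac{\Lambda_kT_k}{2m},\qquad\tau=\min\{1,\eps_{k+1}/\gamma\}.
\]
\end{algorithmic}
\end{algorithm}

With high probability, $\rho_0$ has small calibration error, but it may add $\eps_{\hat k}\gg\eps$ to the risk. Step~5 recovers this amount from the last scale that failed the test. The corrected posterior $\pi_k^{\Lambda_k}$ need not be calibrated, but its risk is lower than that of $\pi_k$ by at least $\gamma$. A small weight $\tau$ on it cancels the whole cost of binning.

\section{Related work}\label{sec:related}
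Distribution-free calibration guarantees for binning were given by \citet{kumar} and \citet{gupta}. \citet{kumar} also showed that a debiased estimator of the squared calibration error needs only order $\sqrt B$ samples on well-balanced bins. \citet{sun} obtained the rate $\tilde O(n^{-2/3})$ for binary recalibration under monotonicity and smoothness. \citet{li} gave minimax rates for learning monotone calibration maps, and noted that such lower bounds do not transfer to the calibration error. These two papers compete with the best recalibration map, while we compete with the given model. In the multiclass case, \citet{bairaktari} preserve the Brier score with polynomially many samples under a weaker error measure, and \citet{ghr} prove hardness results for auditing. \citet{lee} give minimax calibration tests under H\"older smoothness. \citet{collina} determine the sample complexity of multicalibration. To our knowledge, the regime $\eps\ll\delta^2$ of Theorem~\ref{thm:main} was not previously characterized, even for $K=2$.

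Our proofs borrow several ideas. That miscalibration can be converted into a lower loss is central to multicalibration algorithms \citep{hkrr} and to \citet{blasiok}. Randomized rounding at a second-order cost in loss is used by \citet{okoroafor} and \citet{hu}. The latter also use the loss constraint in a lower bound to keep predictions near those of the given model. The testing terms in Eq.~\eqref{eq:rate} equal the sample complexity of closeness testing on $B_\eps$ points \citep{chan,dgkpp}. We adapt the heavy and light atoms of the lower bounds for that problem, and the splitting of heavy bins, from \citet{dk} and \citet{dgkpp}. The choice of $\Lambda_k$ is a form of James--Stein shrinkage \citep{james}, and Step~3 is the discrepancy principle of \citet{morozov}.

\section{Conclusion and Limitations}
We determined the sample complexity of risk-preserving recalibration for every fixed number of classes. It is governed by three costs: estimation at a coarse scale, testing at a fine scale, and a weak reduction of the risk.

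Our constants are not optimized, and we do not determine their dependence on $K$. We have not studied running time or empirical performance. Assumption~\ref{asm} excludes losses that are not strictly proper, such as the zero-one loss. The guarantees concern posterior averages. Theorem~\ref{thm:single} shows that this cannot be avoided in general, and the optimal rates for single maps remain open.

\appendix
\section{Proofs for Section~\ref{sec:alg} and the upper bound}
\subsection{Standard tools}
We use the following facts \citep{blm,tsybakov}.
\begin{itemize}
\item[(F1)] Suppose that a function of independent variables changes by at most $c_i$ when its $i$th argument changes. Then its variance is at most $\frac14\sum_ic_i^2$, and it exceeds its mean by $y$ with probability at most $\exp(-2y^2/\sum_ic_i^2)$.
\item[(F2)] If $\E e^{U^2/\sigma^2}\le e$, then $\E e^{t(U-\E U)}\le e^{Ct^2\sigma^2}$ for all real $t$, with $C$ universal.
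\item[(F3)] If $N\sim\Poi(\lambda)$ and $y\ge0$, each of the events $\pm(\sqrt N-\sqrt\lambda)\ge y$ has probability at most $e^{-y^2}$. This follows from the Chernoff bound and $k\log(k/\lambda)-k+\lambda\ge(\sqrt k-\sqrt\lambda)^2$.
\item[(F4)] For any event $E$, we have $P(E)\log(1/P'(E))-\log2\le\KL(P\|P')\le\chi^2(P\|P')$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:prior} (Binning priors)}
We first build a net from the usual grid in square-root coordinates. Let $h=1/\lceil K\sqrt{8M/t}\rceil$. Let $\mathcal N$ consist of the vectors $s/\|s\|_1$ with $s\in\{h^2,(2h)^2,\dots,1\}^K$ and $\max_ys_y=1$. It has at most $Kh^{-d}\le C_Qt^{-d/2}$ elements.

Given $p\in\Delta$, set $r=p/\max_yp_y$, round each coordinate up to the grid to obtain $s$, and put $q=s/\|s\|_1$. Since $0\le\sqrt{s_y}-\sqrt{r_y}\le h$, we have $(s_y-r_y)^2\le4h^2s_y$. The quantity $\sum_y(p_y-q_y)^2/q_y$ is the variance of $p_y/q_y$ under $q$. It is therefore at most the second moment about $\|s\|_1/\|r\|_1$, so
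\[
D(p,q)\le M\frac{\|s\|_1}{\|r\|_1^2}\sum_y\frac{(r_y-s_y)^2}{s_y}\le4MK^2h^2\le\frac t2.
\]

Let $\bar\ell=\max_{q\in\mathcal N,\,y}\ell(q,y)$, which is finite. For $f\in\Delta$, let $z_y(f)$ be $\min\{\ell(f,y),\bar\ell\}$ rounded up to a multiple of $t/2$. The Borel map $z$ takes finitely many values. For every $p$ supported on $I=\{y:\ell(f,y)<\bar\ell\}$,
\[
\min_{q\in\mathcal N}\ip p{\ell(q)}\le H(p)+t/2\le\ip p{\ell(f)}+t/2\le\ip p{z(f)}+t/2.
\]
By the minimax theorem, some distribution on $\mathcal N$ satisfies $\E\,\ell(q,y)\le z_y(f)+t/2$ for all $y\in I$. For $y\notin I$ this inequality is automatic. Choose one such distribution for each value of $z$, draw $q_z$ from it independently, and set $Q(f)=q_{z(f)}$. The claim follows from $z_y(f)\le\ell(f,y)+t/2$. \qed

\subsection{Auxiliary result about the correction}
\begin{lemma}\label{lem:prox}
Let $v\in\Delta$ have positive entries and let $\hat p\in\Delta$. The minimizer $q$ of $\Lambda|q-\hat p|^2+D(q,v)$ over $\Delta$ is unique and continuous in $\Lambda\ge0$. It equals $v$ at $\Lambda=0$ and tends to $\hat p$ as $\Lambda\to\infty$. For $p\in\Delta$, put $\theta=p-v$ and $\hat\theta=\hat p-v$. Then
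\begin{align}
\ip p{\ell(q)-\ell(v)}&\le2\Lambda\ip{q-\hat p}{p-q}-\mu|q-v|^2\label{eq:p1}\\
&\le-2\Lambda\ip{\hat\theta}\theta+\Lambda^2|\hat\theta+\theta|^2/\mu,\label{eq:p2}
\end{align}
and $|q-v|\le2\Lambda|\hat\theta|/\mu$.
\end{lemma}
\begin{proof}
If $r$ is a nontrivial convex combination of distinct points $p,p'$, then $H(r)$ is the same combination of $\ip p{\ell(r)}>H(p)$ and $\ip{p'}{\ell(r)}>H(p')$. Thus $H$ is strictly concave, and the objective is continuous and strictly convex on a compact set. This gives uniqueness and continuity. The limit follows from $\Lambda|q-\hat p|^2\le D(\hat p,v)<\infty$.

For $s\in(0,1)$ let $r_s=(1-s)q+sp$. Since $H(r_s)\ge(1-s)H(q)+s\ip p{\ell(r_s)}$,
\[
D(r_s,v)\le(1-s)D(q,v)-s\ip p{\ell(r_s)-\ell(v)}.
\]
Comparing the objective at $q$ and at $r_s$, and dividing by $s$, gives
\[
\ip p{\ell(r_s)-\ell(v)}\le2\Lambda\ip{q-\hat p}{p-q}+s\Lambda|p-q|^2-D(q,v).
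\]
Letting $s\to0$ and using lower semicontinuity proves Eq.~\eqref{eq:p1}. With $w=q-v$, its right-hand side equals
\[
-2\Lambda\ip{\hat\theta}\theta+2\Lambda\ip w{\hat\theta+\theta}-(\mu+2\Lambda)|w|^2.
\]
Maximizing over $w$ gives Eq.~\eqref{eq:p2}. At $p=v$, the left-hand side of Eq.~\eqref{eq:p1} is $D(v,q)\ge0$. Hence $\mu|w|^2\le2\Lambda\ip w{\hat\theta}$, which gives the last claim.
\end{proof}

\subsection{Exponential moments and proof of Theorem~\ref{thm:pb}}
Fix a map $Q$ with at most $B$ bins, and discard bins of probability zero. Let $P_j$ be the probability of bin $j$ and let $p_j$ be the conditional mean of $\be_Y$ in it. Put
\[
\lambda_j=mP_j,\quad\theta_j=p_j-v_j,\quad\hat\theta_j=\hat p_j-v_j,\quad
\zeta_j=\sqrt{N_j}\,|\hat p_j-p_j|+\sqrt2\,\big|\sqrt{N_j}-\sqrt{\lambda_j}\big|.
\]
The data in different bins are independent, and $N_j\sim\Poi(\lambda_j)$. Since $\Delta$ has diameter $\sqrt2$, we have $\sqrt{\lambda_j}|\hat p_j-p_j|\le\zeta_j$. Define
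\begin{align*}
A&=\sum_j\lambda_j(1-e^{-\lambda_j})|\theta_j|^2,&G&=\sum_j\lambda_j\ip{\hat\theta_j}{\theta_j},\\
W&=\sum_{j:N_j\ge1}\lambda_j|\hat\theta_j-\theta_j|^2,&Z&=\sum_j\zeta_j^2.
\end{align*}
Then $\E[T\mid S]=G$ and $\E G=A$. Because $\hat\theta_j=0$ in empty bins,
\begin{equation}\label{eq:quad}
\sum_j\lambda_j|\hat\theta_j|^2\le W+2G,\qquad\sum_{j:N_j\ge1}\lambda_j|\hat\theta_j+\theta_j|^2=W+4G.
\end{equation}
Any map $\eta$ that equals $q_j$ on bin $j$ satisfies, by the triangle inequality,
\begin{equation}\label{eq:merge}
\CE(\eta)\le\sum_jP_j\|p_j-q_j\|_1.
\end{equation}
The Cauchy--Schwarz inequality and $\lambda/(1-e^{-\lambda})\le1+\lambda$ give
\begin{equation}\label{eq:CA}
\CE(Q)^2=\Big(\sum_jP_j\|\theta_j\|_1\Big)^2\le\frac{K(m+B)}{m^2}A.
\end{equation}

\begin{lemma}\label{lem:mgf}
Let $V\ge\sum_j\min\{1,\lambda_j^2\}$; the choice $V=\min\{m,B\}$ is always allowed. There are universal $C_0$ and $t_0\in(0,1/(8C_0)]$ such that, for $0\le t\le t_0$,
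\[
\E e^{tZ}\le e^{C_0tB},\quad\E e^{tW}\le e^{C_0tV},\quad\E e^{\pm t(G-A)}\le e^{C_0t^2A},\quad\E e^{\pm t(T-A)}\le e^{C_0t^2(A+V)}.
\]
\end{lemma}
\begin{proof}
Write $A_j,G_j,W_j$ for the contributions of bin $j$. Given $N_j\ge1$, the variable $\sqrt{N_j}|\hat p_j-p_j|$ has mean at most $1$ and bounded differences $\sqrt{2/N_j}$. By (F1) and (F3), $\E e^{c\zeta_j^2}\le e$ for a universal $c>0$. Jensen's inequality gives $\E e^{t\zeta_j^2}\le e^{t/c}$ for $t\le c$, and the first bound follows by independence.

If $\lambda_j>1$, we use $W_j\le\zeta_j^2$. If $\lambda_j\le1$, then $W_j\le2$ and $\E W_j\le2\lambda_j^2$, so $\E e^{tW_j}\le e^{4t\lambda_j^2}$ for $t\le1/2$. This proves the second bound.

If $\lambda_j>1$, then $|G_j-\lambda_j|\theta_j|^2|\le\sqrt{\lambda_j}|\theta_j|\zeta_j\le\sqrt{2A_j}\,\zeta_j$, and (F2) applies. If $\lambda_j\le1$, then $|G_j|\le2$ and $\E G_j^2\le2\lambda_j^2|\theta_j|^2(1-e^{-\lambda_j})\le2A_j$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E e^{\pm t(G_j-A_j)}\le e^{2t^2A_j}$ for $t\le1/4$. This proves the third bound.

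Given $S$, the statistic $T$ is a compound Poisson sum. A term from bin $j$ has absolute value at most $\sqrt2|\hat\theta_j|\le2$. For $|t|\le1/2$, Eq.~\eqref{eq:quad} therefore gives
\[
\log\E[e^{t(T-G)}\mid S]\le2t^2\sum_j\lambda_j|\hat\theta_j|^2\le2t^2W+4t^2G.
\]
Hence $\E e^{t(T-A)}\le e^{4t^2A}\,\E\exp\{(t+4t^2)(G-A)+2t^2W\}$. Apply the Cauchy--Schwarz inequality and the previous two bounds, then enlarge $C_0$ and decrease $t_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pb}]
We use the standard change of measure \citep{alquier}. Let $\varphi=t(A-T)-C_0t^2(A+V)$ with $V=\min\{m,B\}$. By Lemma~\ref{lem:mgf}, Fubini's theorem, and Markov's inequality, $\E_\pi e^\varphi\le1/\beta$ with probability at least $1-\beta$. On this event, the Donsker--Varadhan inequality gives $\E_\rho\varphi\le\KL(\rho\|\pi)+\log(1/\beta)$ for all $\rho$. Since $C_0t\le1/2$,
\[
\tfrac12\E_\rho A\le\E_\rho T+C_0tV+\big(\KL(\rho\|\pi)+\log(1/\beta)\big)/t.
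\]
Eq.~\eqref{eq:CA} and Jensen's inequality finish the proof.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{app:upper}
From now on, a subscript $k$ on $A,G,W,Z,T$ denotes the average over $\pi_k$. By Jensen's inequality, Lemma~\ref{lem:mgf} and Eq.~\eqref{eq:CA} hold for these averages. In particular,
\begin{equation}\label{eq:CEk}
\CE(\pi_k)^2\le\frac{\delta^2A_k}{8a_k}.
\end{equation}
For vectors $x_j$ indexed by the bins of $Q\sim\pi_k$, write $\|x\|_P^2=\E_{\pi_k}\sum_jP_j|x_j|^2$.

\paragraph{Step 1: the good event.}
Let $z_k=\xi+k+4$. Apply Markov's inequality to Lemma~\ref{lem:mgf}, with $t=t_0$ for $W$ and $Z$, and with $t=t_0\min\{1,\sqrt{z_k/V_k}\}$ for $G$ and $T$. For a universal $C_1$, this gives
\begin{gather*}
\max\{|T_k-A_k|,|G_k-A_k|\}\le A_k/8+C_1\big(\sqrt{V_kz_k}+z_k\big),\qquad W_k\le C_1(V_k+z_k)\qquad(k<J),\\
Z_J\le C_1(B_J+z_0),
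\end{gather*}
except with probability $5\sum_ke^{-z_k}+e^{-z_0}\le\beta/2$. Here we regard the dataset as the first $n$ terms of an infinite sample. By (F3), the data run out with probability at most $e^{-n/12}$, which is at most $\beta/2$ under the condition on $n$ below. We work outside these failure events.

\paragraph{Step 2: consequences of the sample size.}
Set $C_2=C_1+9$ and $c_*=\min\{1,\mu/(144KC_2)\}$. We claim that if $n\ge C\Phi$ for a large constant $C$, then
\begin{align}
C_1(B_J+z_0)&\le m\delta^2/(64K),\label{eq:c1}\\
C_1\big(\sqrt{V_kz_k}+z_k\big)&\le a_k/8&&(k<J),\label{eq:c2}\\
\eps_km(a_k+V_k)/a_k^2&\le9Kc_*&&(k<J).\label{eq:c3}
\end{align}
Eq.~\eqref{eq:c1} follows from $B_J\lesssim\max\{\eps,\delta^2\}^{-d/2}$. If $k<J$, then $\eps\le\eps_k<c_*\delta^2$, so $\Phi$ is given by Eq.~\eqref{eq:rate}. Since $B_k$ decreases geometrically and $k\le\log_2(1/\eps)$,
\[
B_kz_k\lesssim B_\eps\xi,\qquad B_k^2z_k\lesssim B_\eps^2\xi,\qquad z_k\lesssim\xi+\sqrt{B_\eps}.
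\]
In particular, $z_k\le m$. If $B_k\le m$, then $a_k\asymp m\delta^2$, and Eq.~\eqref{eq:c2} follows from the first testing term of $\Phi$. If $B_k>m$, then $a_k\asymp m^2\delta^2/B_k$, and it suffices that $m^3\delta^4$ be a large multiple of $B_k^2z_k$. This follows from the second testing term.

For Eq.~\eqref{eq:c3}, the inequality $V_k(m+B_k)\le2mB_k$ gives
\[
\frac{\eps_km(a_k+V_k)}{a_k^2}\le8Kc_*+\frac{8K\eps_kB_k}{m\delta^2}+128K^2\left[\frac{\eps_kB_k}{m\delta^4}+\Big(\frac{\sqrt{\eps_k}B_k}{m\delta^2}\Big)^2\right].
\]
Both $\eps_kB_k$ and $\sqrt{\eps_k}B_k$ are constant multiples of powers of $\eps_k\in[\eps,\delta^2]$, so each is bounded by its value at an endpoint. Thus $\eps_kB_k/\delta^4\lesssim\Phi$ and $\sqrt{\eps_k}B_k/\delta^2\lesssim\Phi$. This proves the claim.

\paragraph{Step 3: the posterior $\rho_0$.}
We show that
\begin{equation}\label{eq:base}
\CE(\rho_0)\le\delta/2,\qquad R(\rho_0)\le R(\id)+\eps_{\hat k}.
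\end{equation}
If $\hat k<J$, then $T_{\hat k}\le a_{\hat k}$ and Eq.~\eqref{eq:c2} imply $A_{\hat k}\le2a_{\hat k}$. Eq.~\eqref{eq:CEk} and Lemma~\ref{lem:prior} then give Eq.~\eqref{eq:base}.

Suppose that $\hat k=J$. Let $r=\delta/(4\sqrt K)$, and let $\hat r^2$ be the left-hand side of the condition in Step~3 of the algorithm. By Lemma~\ref{lem:prox}, the required $\Lambda$ exists, and $\hat r=r$ unless $\Lambda=0$. By Eq.~\eqref{eq:c1}, $\sqrt{Z_J/m}\le r/2$. The definition of $\zeta_j$ and Minkowski's inequality give
\[
\|p-\hat p\|_P\le r/2,\qquad\big|\|q-\hat p\|_P-\hat r\big|\le r/2.
\]
By Eq.~\eqref{eq:merge}, $\CE(\rho_0)\le\sqrt K\|p-q\|_P\le2\sqrt Kr=\delta/2$. If $\Lambda=0$, then $\rho_0=\pi_J$. Otherwise $\|q-\hat p\|_P\ge r/2\ge\|p-\hat p\|_P$, and Eq.~\eqref{eq:p1} gives
\[
R(\rho_0)-R(\pi_J)\le2\Lambda\|q-\hat p\|_P\big(\|p-\hat p\|_P-\|q-\hat p\|_P\big)\le0.
\]
This proves Eq.~\eqref{eq:base}, and hence Eq.~\eqref{eq:goal} when $\hat k=0$.

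\paragraph{Step 4: recovering the cost of binning.}
Let $k=\hat k-1\ge0$ and drop the subscript $k$ from $A,G,W,T,V,a,\Lambda$. Since $T>a$, both $|T-A|$ and $|G-A|$ are at most $(A+T)/8$. Also $W\le C_1V+T$. Therefore
\[
7T/9\le A\le9T/7,\qquad T/2\le G\le2T,\qquad W+4G\le C_2(T+V).
\]
Sum Eq.~\eqref{eq:p2} over the nonempty bins and use Eq.~\eqref{eq:quad}:
\[
R(\pi_k^\Lambda)-R(\pi_k)\le\frac1m\Big(-\Lambda T+\frac{\Lambda^2C_2(T+V)}\mu\Big)=-\gamma.
\]
The last claim of Lemma~\ref{lem:prox} gives $\|q-v\|_P^2\le(2\Lambda/\mu)^2(W+2G)/m\le T/m$. Since $K/m\le\delta^2/(8a)$, Eqs.~\eqref{eq:merge} and \eqref{eq:CEk} yield
\[
\CE(\pi_k^\Lambda)\le\CE(\pi_k)+\sqrt K\|q-v\|_P\le\delta\sqrt{T/a}.
\]
The function $(T+V)/T^{3/2}$ decreases in $T$, so Eq.~\eqref{eq:c3} gives
\[
\frac{\eps_{k+1}}\gamma\sqrt{\frac Ta}=\frac{8C_2}\mu\cdot\frac{\eps_km(T+V)}{T^{3/2}a^{1/2}}\le\frac{72KC_2c_*}\mu\le\frac12.
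\]
In particular, $\tau=\eps_{k+1}/\gamma$. The returned posterior $\rho$ satisfies $\CE(\rho)\le\delta/2+\tau\delta\sqrt{T/a}\le\delta$ and
\begin{equation}\label{eq:noharm}
R(\rho)\le R(\id)+(1-\tau)\eps_{k+1}+\tau(\eps_k-\gamma)\le R(\id).
\end{equation}
This completes the proof. \qed

\section{Proof of the lower bound in Theorem~\ref{thm:main}}\label{app:lower}
Fix an algorithm that satisfies Eq.~\eqref{eq:goal} with probability $1-\beta$ from $n$ samples. Let $u=\be_1-\be_2$.

First let $F$ always equal the uniform vector $v$, and let $Y$ have law $v+2\delta u$ or $v-2\delta u$. Since $\CE(\rho)\ge\|\E\be_Y-\E_\rho\eta(v)\|_1$, no posterior succeeds for both. The KL divergence between the two samples is $O(n\delta^2)$, so (F4) gives
\begin{equation}\label{eq:two}
n\gtrsim\xi/\delta^2.
\end{equation}
Put $\kappa=10^5\delta$. We take $\delta_0$ small enough that $n\ge12\xi$ and $\kappa\le1/(80K)$.

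\subsection{Hard distributions}
For $h>0$, let $v_1,\dots,v_N$ be a maximal $h$-separated subset of $\{v\in\Delta:\min_yv_y\ge1/(2K)\}$. A volume argument gives $N\gtrsim h^{-d}$. We call these points \emph{atoms}. The open balls $U_i$ of radius $h/2$ around them are disjoint. Let $\lambda=2n/N$ and
\[
(\alpha,\omega)=\begin{cases}(2000\lambda,\ 1/\lambda)&\text{if }\lambda\le1/4000,\\(0,\ 1)&\text{otherwise.}\end{cases}
\]
Then $\alpha\le1/2$, $\omega\ge1$, and $1/\omega\lesssim\min\{1,\lambda\}$.

Independently, each atom is \emph{heavy} with probability $\alpha$, with weight $w_i=\omega$, and is otherwise \emph{light}, with weight $w_i=1$. Let $\sigma_i$ be independent uniform signs. Under $\PP_1$, set $b_i=\kappa\sigma_i$ for light atoms and $b_i=0$ for heavy ones. Under $\PP_0$, set $b_i=0$ for all atoms. The distribution $\cD$ gives $F=v_i$ probability proportional to $w_i$, and then draws $Y$ from $v_i+b_iu$.

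We generate $\Poi(\lambda w_i)$ labeled points at each atom, order all the points at random, and run the algorithm on the first $n$. If there are fewer than $n$, we return $\id$; by (F3), this has probability at most $e^{-n/6}$. By the binomial Chernoff bound, $\sum_iw_i\le4001N$ except with probability $e^{-n}$. For the output $\rho$, define
\begin{gather*}
D_i=\E_\rho D(v_i,\eta(v_i)),\qquad\Gamma_i=\E_\rho\ip u{\ell(\eta(v_i))-\ell(v_i)},\\
\Psi=\sum_i\Big|\sum_jw_j\,\E_\rho\big[\ip{\be_1}{v_j+b_ju-\eta(v_j)}\,\mathbf 1\{\eta(v_j)\in U_i\}\big]\Big|.
\end{gather*}
We use $\Gamma_i$ only when all $D_i$ are finite, which holds whenever $R(\rho)<\infty$. Since the balls are disjoint, $\CE(\rho)\ge\Psi/\sum_iw_i$. Also $w_ib_i=b_i$. Thus, under either $\PP_0$ or $\PP_1$, with probability at least $1-2\beta$ all $D_i$ are finite and
\begin{equation}\label{eq:succ}
\Psi\le4001N\delta,\qquad\sum_i(w_iD_i+b_i\Gamma_i)\le4001N\eps.
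\end{equation}
Let $\cE$ be the event that few atoms are moved, namely $\sum_i\rho(\eta(v_i)\notin U_i)\le N/10$. By Assumption~\ref{asm},
\begin{equation}\label{eq:move}
\sum_iD_i\ge\mu h^2N/40\qquad\text{on }\cE^c.
\end{equation}

At atom $i$, let $\cL_\pm=\prod(1\pm\kappa u_y/v_{i,y})$, where the product is over the observed labels $y$. Put $\bar\cL=(\cL_++\cL_-)/2$ and $\chi_i=\kappa^2(1/v_{i,1}+1/v_{i,2})$, so that $\chi_i\le4K\kappa^2\le1$. Let $\E_*$ denote expectation for $\Poi(\lambda)$ labels drawn from $v_i$. For signs $\sigma,\sigma'$,
\begin{equation}\label{eq:lr}
\E_*[\cL_\sigma\cL_{\sigma'}\mid k\text{ labels}]=(1+\sigma\sigma'\chi_i)^k,\qquad\E_*[\cL_\sigma\cL_{\sigma'}]=e^{\sigma\sigma'\lambda\chi_i}.
\end{equation}
In the next three lemmas we assume, for a small constant $c_0>0$, that
\begin{equation}\label{eq:small}
N\ge10^4\qquad\text{and}\qquad\lambda\kappa^2\le c_0.
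\end{equation}
Conditioning on the data always includes the ordering and the randomness of the algorithm.

\subsection{Calibration requires moving the predictions}
\begin{lemma}\label{lem:move}
$\PP_1(\cE)\le0.05$.
\end{lemma}
\begin{proof}
Given the data and the set of light atoms, the signs of the light atoms are independent, with means $s_i=(\cL_+-\cL_-)/(\cL_++\cL_-)$. By Eq.~\eqref{eq:lr},
\begin{equation}\label{eq:si}
\E[s_i^2\mid i\text{ light}]=\E_*[\bar\cL s_i^2]\le\E_*\big(\sqrt{\cL_+}-\sqrt{\cL_-}\big)^2\le2\sum_\pm\E_*(\cL_\pm-1)^2=4(e^{\lambda\chi_i}-1)\lesssim\lambda\kappa^2.
\end{equation}
For small $c_0$, Markov's inequality gives $\sum_{i\text{ light}}|s_i|\le N/10$ with probability at least $0.99$. By Chebyshev's inequality, at least $0.4N$ atoms are light with probability at least $0.99$.

For a light atom $i$, the $i$th summand of $\Psi$ has the form $|x+\sigma_i\kappa\rho(\eta(v_i)\in U_i)|$, where $x$ does not involve $\sigma_i$. Its conditional mean is at least $(1-|s_i|)\kappa\rho(\eta(v_i)\in U_i)$. On $\cE$ and the two events above, the conditional mean of $\Psi$ is therefore at least $(0.4-0.1-0.1)\kappa N=\kappa N/5$.

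Changing one sign changes $\Psi$ by at most $2\kappa$, so its conditional variance is at most $N\kappa^2$ by (F1). Hence $\Psi\ge\kappa N/10>4001N\delta$ with conditional probability at least $0.99$, which violates Eq.~\eqref{eq:succ}. Thus $\PP_1(\cE)\le0.03+2\beta\le0.05$.
\end{proof}

\subsection{The cost of testing}
Below, $C_3\ge1$ is any sufficiently large constant.
\begin{lemma}\label{lem:test}
The KL divergence of the data under $\PP_1$ from the data under $\PP_0$ is $O(N\kappa^4\lambda^2/\omega)$. If $h\ge C_3\sqrt\eps$, then $N\delta^4\lambda^2/\omega\gtrsim\xi$.
\end{lemma}
\begin{proof}
The atoms are independent, so it suffices to bound the $\chi^2$ divergence at each one. If $\alpha=0$, it equals $\E_*(\bar\cL-1)^2=\cosh(\lambda\chi_i)-1\lesssim\lambda^2\kappa^4$. Suppose that $\alpha>0$. By Eq.~\eqref{eq:lr}, $\E_*[(\bar\cL-1)^2\mid k\text{ labels}]$ vanishes for $k\le1$ and is at most $2^k\chi_i^2$ otherwise. Under $\PP_0$, the count $k$ has probability at least $\alpha/(e\,k!)$. The divergence is therefore at most
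\[
\sum_{k\ge2}\frac{(\lambda^k/k!)^2\,2^k\chi_i^2}{\alpha/(e\,k!)}\lesssim\kappa^4\lambda^3=\kappa^4\lambda^2/\omega.
\]
If $h\ge C_3\sqrt\eps$, then Eqs.~\eqref{eq:succ} and \eqref{eq:move} give $\PP_0(\cE^c)\le2\beta$. By Lemma~\ref{lem:move} and (F4), the KL divergence is at least $0.95\log(1/(2\beta))-\log2\ge\xi/2$.
\end{proof}

\subsection{The cost of reducing the risk}
\begin{lemma}\label{lem:gain}
Suppose that $h\ge C_3\sqrt\eps$, and that either $d\ge2$ or $h\ge C_3\delta$. Then $\lambda\delta^4/\omega\gtrsim h^2$.
\end{lemma}
\begin{proof}
We work under $\PP_1$. Put $M'=4KM$. For $|s|\le1/(2K)$, Assumption~\ref{asm} gives
\begin{equation}\label{eq:proper}
D_i+s\Gamma_i=\E_\rho\ip{v_i+su}{\ell(\eta(v_i))-\ell(v_i)}\ge-D(v_i+su,v_i)\ge-M's^2.
\end{equation}
Let $O$ be the set of observed atoms, and let $\bar b_i$ be the mean of $b_i$ given the data. Then $\bar b_i=0$ for $i\notin O$, and the pairs $(w_i,b_i)$ are independent given the data. Each of the following fails, while all $D_i$ are finite, with probability at most $0.01$.
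\begin{itemize}
\item[(a)] $\sum_i\bar b_i^2\lesssim N\lambda\kappa^4$. This follows from Eq.~\eqref{eq:si} and the inequalities of Jensen and Markov.
\item[(b)] $\sum_iw_iD_i\ge\frac\omega2\sum_{i\in O}D_i$. This is trivial if $\alpha=0$. Otherwise, an atom with $k\ge1$ labels has $\bar\cL\le2^k$, so its conditional probability of being light is at most $e(2\lambda)^k/\alpha\le0.003$. Apply Markov's inequality, given the data, to the sum of $D_i$ over the light atoms in $O$.
\item[(c)] $\sum_i(b_i-\bar b_i)\Gamma_i\ge-10\kappa|\Gamma|$. This is Chebyshev's inequality given the data.
\end{itemize}
By Lemma~\ref{lem:move}, these three events, $\cE^c$, and Eq.~\eqref{eq:succ} hold together with positive probability. Fix such an outcome, and choose $y\in\mathbb R^N$ with $|y|\le10\kappa$ and $\ip y\Gamma=-10\kappa|\Gamma|$. Using $w_i\ge1$, (b), (c), and then Eq.~\eqref{eq:proper}, we obtain
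\begin{align*}
4001N\eps&\ge\frac14\sum_iD_i+\frac\omega4\sum_{i\in O}\Big(D_i+\frac{4\bar b_i}\omega\Gamma_i\Big)+\frac14\sum_i(D_i+4y_i\Gamma_i)\\
&\ge\frac14\sum_iD_i-\frac{4M'}\omega\sum_i\bar b_i^2-400M'\kappa^2.
\end{align*}
By (a) and Eq.~\eqref{eq:move},
\[
h^2\lesssim\eps+\lambda\delta^4/\omega+\delta^2/N.
\]
The term $\eps$ is absorbed into the left-hand side because $h\ge C_3\sqrt\eps$. The term $\delta^2/N$ is absorbed if $h\ge C_3\delta$. It is also absorbed if $d\ge2$ and $\delta_0$ is small, since $N\ge2$ forces $h\le\sqrt2$ and then $Nh^2\gtrsim h^{2-d}\gtrsim1$.
\end{proof}

\subsection{Combining the bounds}
Let $h\ge C_3\sqrt\eps$. If Eq.~\eqref{eq:small} fails, then Eq.~\eqref{eq:two} and $\lambda=2n/N$ give $n\gtrsim(N+\xi)/\delta^2$. If it holds, then Lemma~\ref{lem:test} and $1/\omega\lesssim\min\{1,\lambda\}$ give
\begin{equation}\label{eq:l1}
n\gtrsim\frac{\sqrt{N\xi}}{\delta^2}+\frac{N^{2/3}\xi^{1/3}}{\delta^{4/3}}.
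\end{equation}
If in addition $d\ge2$ or $h\ge C_3\delta$, Lemma~\ref{lem:gain} gives
\begin{equation}\label{eq:l2}
n\gtrsim\frac{Nh^2}{\delta^4}+\frac{Nh}{\delta^2}.
\end{equation}

First take $h=C_3\max\{\sqrt\eps,\delta\}$. In both cases $n\gtrsim N/\delta^2\gtrsim\max\{\eps,\delta^2\}^{-d/2}/\delta^2$. Together with Eq.~\eqref{eq:two}, this proves the theorem for $\eps\ge\delta^2$. For $\eps<\delta^2$ it gives the terms $\delta^{-(K+1)}$ and $\xi/\delta^2$.

Now let $\eps<\delta^2$ and take $h=C_3\sqrt\eps$, so that $N\gtrsim B_\eps$. If Eq.~\eqref{eq:small} fails, then $n\gtrsim(B_\eps+\xi)/\delta^2$, which dominates every remaining term of Eq.~\eqref{eq:rate}. Otherwise Eq.~\eqref{eq:l1} gives the testing terms, and for $d\ge2$ Eq.~\eqref{eq:l2} gives the last two terms. For $d=1$, those two terms are at most $\delta^{-3}$ and are already covered. \qed

\section{Proofs of the further results}\label{app:ext}
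\subsection{Proof of Theorem~\ref{thm:known} (Unlabeled data)}
For the lower bound, repeat Appendix~\ref{app:lower} with $(\alpha,\omega)=(0,1)$ for every $\lambda$. Then $F$ is always uniform on the atoms, so revealing its law gives no information. The three lemmas hold with the same proofs, and they give the first terms of Eqs.~\eqref{eq:l1} and \eqref{eq:l2}.

For the upper bound, attach an independent uniform variable $U\in[0,1]$ to each data point. At scale $k$, use $U$ to split bin $j$ into $\lceil B_kP_j\rceil$ parts of equal probability. There are at most $2B_k$ parts, each of probability at most $1/B_k$. Run Algorithm~\ref{alg} with these parts as bins, with $2B_k$ in place of $B_k$ in $a_k$, and with
\[
V_k=2\min\{B_k,\ m^2/B_k\},
\]
which Lemma~\ref{lem:mgf} allows. A corrected map now depends on $(F,U)$, and we make $U$ part of the posterior draw. This leaves the risk unchanged. Each part has the same label distribution as its bin, so averaging Eq.~\eqref{eq:merge} over $U$ gives the same bound with a sum over parts.

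Only Step~2 of Appendix~\ref{app:upper} needs to be checked again. Eq.~\eqref{eq:c1}, and Eq.~\eqref{eq:c2} for $B_k\le m$, hold as before. For $B_k>m$, we have $V_k\asymp m^2/B_k$ and $a_k\asymp m^2\delta^2/B_k$, so Eq.~\eqref{eq:c2} holds once $m\delta^2$ is a large multiple of $\sqrt{B_kz_k}$. Finally, $V_k(m+2B_k)^2\lesssim m^2B_k$ gives $\eps_kmV_k/a_k^2\lesssim\eps_kB_k/(m\delta^4)$, which yields Eq.~\eqref{eq:c3}. Neither deleted term was used. \qed

\subsection{Proof of Corollary~\ref{cor:holder} (Smoothness)}
Run Algorithm~\ref{alg} with $\eps=c\,\delta^{2/s}$, where $c<c_*$, so that $J\ge1$. Return $\id$ instead of $\rho_0$ if $\hat k=0$. When $\hat k\ge1$, the claim follows from Step~4 of Appendix~\ref{app:upper} and Eq.~\eqref{eq:noharm}.

Suppose that $\hat k=0$, and write $F'=Q(F)$ with $Q\sim\pi_0$. Averaging the inequality of Lemma~\ref{lem:prior} over $y\sim f$ gives $\E|F-F'|^2\le\eps/\mu$. For each $Q$, we have $\CE(Q)=\E\|\E[g(F)+F-F'\mid F']\|_1$, while $\CE(\id)=\E\|g(F)\|_1$. Comparing both with $\E\|g(F')\|_1$ gives
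\[
\CE(\id)\le\CE(\pi_0)+\sqrt K\big(2L(\eps/\mu)^{s/2}+(\eps/\mu)^{1/2}\big).
\]
By Eq.~\eqref{eq:base}, this is at most $\delta$ for small $c$. Also $\Phi(\delta,c\delta^{2/s},\beta)\asymp\Phi(\delta,\delta^{2/s},\beta)$.

For the lower bound, apply Appendix~\ref{app:lower} with $\eps=\delta^{2/s}$. The distributions used for Eq.~\eqref{eq:two} admit a constant $g$. All others have $h\ge C_3\delta^{1/s}$, so for large $C_3$ we have $|b_i-b_j|\le(L/\sqrt2)|v_i-v_j|^s$. The function $g(f)=u\min_i\{b_i+(L/\sqrt2)|f-v_i|^s\}$ then shows that they belong to the class. \qed

\subsection{Proof of Theorem~\ref{thm:single} (Single maps)}
Use the construction of Appendix~\ref{app:lower} with $h=cn^{-3/2}$. For small $c$, Eq.~\eqref{eq:small} holds, and the KL divergence in Lemma~\ref{lem:test} is $O(n^3/N^2)\le1/50$. Lemma~\ref{lem:move} and Pinsker's inequality give $\PP_0(\cE^c)\ge0.85$. The fallback output $\id$ lies in $\cE$. Hence there is a distribution $\cD$ with $\E[\be_Y\mid F]=F$ under which, with probability at least $0.85$, the returned map $\eta$ moves more than $N/10$ atoms by at least $h/2$.

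Choose $i\in[N]$ and $y\in\{1,2\}$ uniformly at random. Let $\cD'$ be the mixture of $\cD$ with the point mass at $(v_i,y)$, where the point mass has weight $1/(10n)$. With probability at least $0.9$, no sample comes from the point mass, and then $\eta$ is independent of $(i,y)$. Therefore, with probability at least $0.9\cdot0.85\cdot0.1\cdot0.5>\beta$, the map $\eta$ lowers the $y$th coordinate of $v_i$ by at least $h/(2\sqrt2)$.

Since $\ell(q,y)=2(1-q_y)^2$ and $v_{i,y}\le3/4$, this raises the loss at $(v_i,y)$ by at least $h/3$. No map has lower risk than $\id$ under $\cD$. The excess risk under $\cD'$ is thus at least $h/(30n)$. For some fixed $(i,y)$ this happens with probability greater than $\beta$, so $\eps\ge h/(30n)\gtrsim n^{-5/2}$. The value of $n^*$ follows from Theorem~\ref{thm:main}. \qed

\end{document}
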